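# Inhibitory Zero-Inflated Poisson Bayesian Networks Are Always Faithful

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is faithful if its graph implies all of its conditional independences. Gaussian and multinomial networks are faithful for almost all parameter values, but the exceptions obstruct uniformly consistent learning. We ask whether count networks have exceptions at all. Zero-inflated Poisson Bayesian networks (ZIPBNs) do, contrary to a remark in the paper that introduced them. In contrast, we prove that a log-linear Poisson network with negative edge coefficients is faithful on every graph and at every parameter value. The same holds for ZIPBNs with negative rate coefficients, provided that at each node the zero-inflation probability is determined by the rate and its coefficients share a sign. In fact, the joint table of two d-connected variables has infinite rank at every value of the conditioning variables. The proof uses Borel transforms and Laurent's theorem on exponential Diophantine equations. As a consequence, constraint-based learning is uniformly consistent on compact sets of such networks, with or without hidden variables.

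## 1 Introduction

The subject of this paper is the cancellation of causal pathways in Bayesian networks (BNs) for counts. Constraint-based methods such as the PC and FCI algorithms (Spirtes *et al.*, 2000) interpret each conditional independence as a separation in the graph. This interpretation, called faithfulness, fails when two pathways offset each other. It is especially doubtful for biological systems, whose parameters may be tuned to maintain an equilibrium.

The usual defence of faithfulness is that it is typical. Unfaithful parameters have measure zero for linear Gaussian BNs (Spirtes *et al.*, 2000) and multinomial BNs (Meek, 1995). Boeken *et al.* (2024) extended typicality to regular conditional exponential families and to nonparametric classes. Exceptions nevertheless exist, and Vollmer *et al.* (2026) construct them in great generality. Distributions near the exceptions prevent uniform consistency (Robins *et al.*, 2003). Assuming them away (Zhang & Spirtes, 2003) can remove much of the parameter space (Uhler *et al.*, 2013). Faithfulness without exceptions is known for certain tree models (Becker *et al.*, 2000) and totally positive undirected models (Fallat *et al.*, 2017), where pathways do not compete.

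For count data, attention has centred on identifiability. Park & Raskutti (2015) and Park & Park (2019) identified Poisson BNs through overdispersion. Choi *et al.* (2020) introduced ZIPBNs and studied their identifiability, and Choi & Ni (2023) treated a larger zero-inflated family. These results avoid assuming faithfulness but do not establish it. In their Section 2.2, Choi *et al.* (2020) also remark, without proof, that the count nature of a ZIPBN rules out cancellation. Taken literally, this says that a regression family with competing pathways has no unfaithful member.

We show that the remark is false in general (Theorem 1) and true on a class that contains, almost surely, the ZIPBNs of their simulation design (Theorem 2). The class is defined one node at a time, so no coordination among mechanisms can break faithfulness. It includes all Poisson BNs with negative coefficients. Two successive inhibitions make an activation, so these networks do have competing pathways, and their correlations can cancel exactly. Their dependences cannot, which gives uniformly consistent learning with no faithfulness assumption (Corollary 1). Faithfulness of Poisson BNs with positive coefficients is left open.

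## 2 Faithfulness of zero-inflated Poisson Bayesian networks

### 2.1 Sampling model

Write $\mathbb N=\{0,1,\dots\}$. Let $\mathcal G$ be a directed acyclic graph (DAG) on $\{1,\dots,p\}$ with parent sets $pa(j)$. A ZIPBN is the product of the conditional distributions

$$
p(x_j\mid x_{pa(j)})=\eta_j\,1\{x_j=0\}+(1-\eta_j)\frac{e^{-\lambda_j}\lambda_j^{x_j}}{x_j!},\tag{1}
$$

where $\operatorname{logit}\eta_j=\delta_j+\alpha_j\cdot x_{pa(j)}$ and $\log\lambda_j=\gamma_j+\beta_j\cdot x_{pa(j)}$. Every edge $k\to j$ has $(\alpha_{jk},\beta_{jk})\ne(0,0)$. We also allow Poisson nodes, for which $\eta_j\equiv0$ and $\alpha_j=0$.

We call a ZIPBN *inhibitory* if each node $j$ satisfies the following conditions.

- **(I1)** $\beta_{jk}\le0$ for all $k\in pa(j)$.
- **(I2)** The entries of $\alpha_j$ are all nonnegative or all nonpositive.
- **(I3)** $\eta_j$ is a function of $\lambda_j$. Equivalently, $\beta_j\cdot z=0$ implies $\alpha_j\cdot z=0$ for integer vectors $z$.

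Conditions (I1) and (I3) force $\beta_{jk}<0$ on every edge. Conversely, a node with negative rate coefficients qualifies in each of these cases:

- it is Poisson, or its zero-inflation probability is constant;
- $\alpha_j$ is proportional to $\beta_j$, as in the ZIP($\tau$) regression of Lambert (1992);
- (I2) holds and the entries of $\beta_j$ are linearly independent over $\mathbb Q$.

The last case holds almost surely in the design of Choi *et al.* (2020), where $\alpha_{jk}\sim\mathrm U(0.3,1)$ and $\beta_{jk}\sim\mathrm U(-1,-0.3)$ independently. The first two cases involve no genericity of any kind.

### 2.2 Failure of faithfulness

**Theorem 1.** *There is an unfaithful ZIPBN on four nodes that satisfies (I1) and (I2).*

An edge that changes only the zero-inflation probability passes all its information through one binary switch. A single equation then suffices to cancel its downstream effect. Part A of the Supplementary Material gives the construction, which shows that (I3) cannot simply be dropped from the next theorem. The identifiability theorem of Choi *et al.* (2020) does not use faithfulness and is unaffected.

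### 2.3 Faithfulness under inhibition

For distinct nodes $a,b$, a set $C$ containing neither, and a value $x_C\in\mathbb N^C$, consider the table

$$
\mathbf T=\big[\Pr(X_a=x,\ X_b=t,\ X_C=x_C)\big]_{x,t\in\mathbb N}.
$$

It has rank one exactly when $X_a$ and $X_b$ are independent given $X_C=x_C$. By the Markov property, this happens whenever $C$ d-separates $a$ and $b$.

**Theorem 2.** *In an inhibitory ZIPBN, if $a$ and $b$ are d-connected given $C$, then $\mathbf T$ has infinite rank for every $x_C$. In particular, every inhibitory ZIPBN is faithful to its DAG.*

The last statement covers sets of nodes, because two d-connected sets contain a d-connected pair. The theorem also excludes independence at a single value of $X_C$. Moreover, conditioning on an additional variable with finitely many states cannot remove the dependence, since that would give $\mathbf T$ finite rank.

The proof first expands each factor $e^{-\lambda_j}$ in a power series and treats the summation index as an extra count. This turns the network into a signed version of the auto-Poisson model of Besag (1974). A linear relation among columns of $\mathbf T$ then says that a certain sum over hidden counts vanishes. We undo this summation a few counts at a time, moving outward from $a$. Summing over nonadjacent counts produces an exponential whose exponent is a sum of rates. A Borel transform isolates the exponent, and a theorem of Laurent (1984) shows that, outside a proper algebraic subset, it determines the individual rates. When no summation is left, the assumed relation is easily refuted. Parts B and C of the Supplementary Material contain the details.

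Two ideas have precedents in neural network identifiability. Fefferman (1994) recovered hidden layers from complex singularities. Vlačić & Bölcskei (2019) reduced identifiability to linear independence of networks without duplicate units, and handled rationally related weights by designing the nonlinearity. Our mechanism is fixed by (1), and Laurent's theorem handles such weights instead.

### 2.4 Structural learning

Measure conditional dependence by

$$
\Delta(a,b\mid C)=\sup_{x_a,x_b,x_C}\big|p(x_a,x_b,x_C)\,p(x_C)-p(x_a,x_C)\,p(x_b,x_C)\big|.
$$

Let $\widehat\Delta$ be its plug-in estimate from $n$ independent observations. Fix $p$, and let $\mathcal K$ be a finite union of compact parameter sets of inhibitory ZIPBNs, with the DAG and the set of Poisson nodes fixed on each. One example consists of all DAGs with $\beta_{jk}\in[-R,-1/R]$ on edges, $\alpha_j=\tau_j\beta_j$, and $|\tau_j|,|\gamma_j|,|\delta_j|\le R$.

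**Corollary 1.** *There is $\Delta_0>0$ such that $\Delta(a,b\mid C)\ge\Delta_0$ for every d-connection of every network in $\mathcal K$. For $0<h\le\Delta_0/2$, the rule that declares d-connection when $\widehat\Delta>h$ is correct for all triples $(a,b,C)$ simultaneously with probability at least $1-2^{p+1}e^{-nh^2/50}$.*

Taking $h=n^{-1/4}$ makes PC uniformly consistent for the Markov equivalence class over $\mathcal K$. If some nodes are hidden, FCI likewise returns its oracle output with probability tending uniformly to one. The proof, in Part D, gives no explicit value of $\Delta_0$.

## 3 Examples

**A Gaussian triangle.** Consider the linear Gaussian BN with edges $1\to2\to3$ and $1\to3$, all with coefficient $-1$. The total effect of $X_1$ on $X_3$ is zero, so these variables are independent. Thus negative coefficients bounded away from zero do not suffice in the Gaussian family.

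**A Poisson triangle.** On the same graph take Poisson nodes with zero intercepts, $\beta_{21}=-1$, $\beta_{31}=-u$ and $\beta_{32}=-(1-u)$. The function $E(X_3\mid X_1)$ is strictly increasing at $u=0$ and strictly decreasing at $u=1$. By continuity, $\operatorname{Cov}(X_1,X_3)=0$ for some $u\in(0,1)$. By Theorem 2, the joint table of $X_1$ and $X_3$ still has infinite rank.

## Broader Impact

Within the inhibitory class, faithfulness follows from the model and need not be assumed separately, even for finely tuned regulatory systems. This guarantee depends on the log-linear form and on tests that detect general dependence. It does not promise power at realistic sample sizes. We do not know whether faithfulness holds for all ZIPBNs with $\beta_{jk}\neq0$ on every edge.

---

# Supplementary Material

## A. Proof of Theorem 1

Take the edges $1\to2$, $2\to3$, $2\to4$ and $3\to4$. Set all $\beta$, $\gamma$ and $\delta$ to zero, so that every rate is one. Let

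$$
\operatorname{logit}\eta_2=x_1,\qquad\operatorname{logit}\eta_3=x_2,\qquad\operatorname{logit}\eta_4=ux_2+(1-u)x_3 .
$$

Put $f_u(y)=E(\eta_4\mid X_2=y)$, and let $Y\sim\mathrm{Poisson}(1)$. The function $f_1$ is strictly increasing. The function $f_0$ is strictly decreasing, because increasing $y$ moves mass of $X_3$ to zero. By continuity, $Ef_u(Y)=f_u(0)$ for some $u\in(0,1)$.

Given $X_1=x_1$, the variable $X_4$ is zero-inflated Poisson with rate one and inflation probability $\eta_2f_u(0)+(1-\eta_2)Ef_u(Y)=f_u(0)$. Hence $X_4$ is independent of its ancestor $X_1$. ∎

## B. Proof of Theorem 2

### B.1 A proposition on signed auto-Poisson weights

Let $S$ be a finite set of *sites* with a distinguished site $a$. Let $J$ be a symmetric nonnegative $S\times S$ matrix with zero diagonal and rows $J_i$. Sites $i,j$ are *neighbours* if $J_{ij}>0$. Let $A_g\in[0,\infty)^S\setminus\{0\}$ be finitely many vectors, possibly none. Assume:

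- **(H1)** The neighbour graph is connected.
- **(H2)** The rows $J_i$ with $i\ne a$ are distinct.
- **(H3)** If $z\in\mathbb Z^S$ and $Jz=0$, then $A_g\cdot z=0$ for all $g$.

A *weight* is a finite sum

$$
W(n)=\sum_\sigma\omega_\sigma\,c_\sigma^{\,n}\,e^{-n^\top Jn/2}\prod_g\big(1+\kappa_{\sigma g}e^{-A_g\cdot n}\big)^{-1},\qquad n\in\mathbb N^S.\tag{2}
$$

Here $\omega_\sigma\in\mathbb R$, $\kappa_{\sigma g}>0$, the *activities* $c_{\sigma i}$ are real, $c^n=\prod_ic_i^{n_i}$, and $0^0=1$. For a tuple $\ell$ of distinct sites, define the absolutely convergent sum

$$
Z_\ell(x)=\sum_{n:\ n_\ell=x}\frac{W(n)}{\prod_{i\notin\ell}n_i!}.
$$

**Proposition 1.** *If $Z_{(a)}(x)=0$ for all large $x$, then $W(N,\dots,N)=0$ for all large $N$.*

We prove this in Part C. We first deduce Theorem 2.

### B.2 Each column of the table comes from a weight

Restrict the DAG to $\{a,b\}\cup C$ and their ancestors. Its moral graph joins any two nodes in a common family $\{j\}\cup pa(j)$. The nodes $a,b$ are d-connected given $C$ exactly when this graph has a path between them avoiding $C$ (Lauritzen *et al.*, 1990). Let $K$ be the component of $a$ after deleting $C\cup\{b\}$. Then $b$ is adjacent to $K$.

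Let $F$ be the set of nodes whose family meets $K$. Each such family lies in $K\cup C\cup\{b\}$. Hence, up to a positive factor depending only on $t$, the $(x,t)$ entry of $\mathbf T$ is

$$
\sum_{x_{K\setminus\{a\}}}\ \prod_{j\in F}p(x_j\mid x_{pa(j)}),\qquad x_a=x,\quad x_b=t.\tag{3}
$$

Take as sites the nodes of $K$, with $n_k=x_k$, and one *auxiliary* site $j^*$ for each $j\in F$ that has a parent in $K$. For every edge $k\to j$ with $k\in K$, put $J_{kj^*}=-\beta_{jk}$, and also $J_{kj}=-\beta_{jk}$ if $j\in K$. Complete $J$ by symmetry and zeros. Since $\beta_{jk}<0$ on edges and $K$ is connected in the moral graph, (H1) holds.

For a zero-inflated node, (I2) lets us choose one of the odds $w_j=\{\eta_j/(1-\eta_j)\}^{\pm1}$ so that $w_j=\kappa_j(t)e^{-A_j\cdot n}$. Here $\kappa_j(t)>0$, and $A_j$ has entries $|\alpha_{jk}|$ on $K\cap pa(j)$ and zeros elsewhere. The two mixing probabilities are $1/(1+w_j)$ and $w_j/(1+w_j)$, in some order. The nonzero $A_j$ are our vectors $A_g$. If $Jz=0$, then coordinate $j^*$ gives $\sum_{k\in K\cap pa(j)}\beta_{jk}z_k=0$. Conditions (I3) and (I2) give $A_j\cdot z=0$, so (H3) holds.

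Expand (3) according to which nodes use the Poisson component of (1). Call each such choice a *pattern*. If $j$ uses that component and has an auxiliary site, write

$$
e^{-\lambda_j}=\sum_{n_{j^*}\ge0}\frac{(-\lambda_j)^{n_{j^*}}}{n_{j^*}!}.
$$

If $j$ uses the point mass, give activity zero to whichever of $j,j^*$ are sites. Absorb the numerators $w_j$ into the activities and coefficients. Then $x!$ times column $t$ of $\mathbf T$ is $Z_{(a)}(x)$ for a sum $W_t$ of the form (2). Its terms are indexed by patterns, have $\omega_\sigma\ge0$, and share one denominator.

The *full pattern*, in which every node uses its Poisson component, has $\omega_\sigma>0$. Its activities are positive on $K$ and negative on auxiliary sites. Their absolute values are nonincreasing in $t$, and at least one is strictly decreasing. Indeed, $b$ is a parent or child of some $k\in K$, or it shares a child $j$ with a node of $K$. The strict decrease occurs at $k$ in the first case and at $j^*$ in the second.

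It remains to arrange (H2). Every $k\in K\setminus\{a\}$ has a child in the restricted DAG, and hence an auxiliary neighbour. No auxiliary site has an auxiliary neighbour. Therefore a class of sites in $S\setminus\{a\}$ with equal rows lies entirely inside $K$ or entirely outside it. By (H3), each $A_g$ is constant on the class.

By the multinomial theorem, we may replace each class by one site whose activity is the sum of the old activities. This preserves $Z_{(a)}$, (H1) and (H3), and it gives (H2). The merged activities of the full pattern are sums of terms of one sign. Consequently the product $\pi(t)$ of their absolute values is positive and strictly decreasing in $t$.

### B.3 Finite rank is impossible

For even $N>0$, write

$$
W_t(N,\dots,N)=e^{-N^2\mathbf 1^\top J\mathbf 1/2}\,\frac{E_t(N)}{Q_t(N)},
$$

where

$$
E_t(N)=\sum_\sigma\omega_\sigma(t)\prod_i|c_{\sigma i}(t)|^N,\qquad Q_t(N)=\prod_g\big(1+\kappa_g(t)e^{-NA_g\cdot\mathbf 1}\big).
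$$

Both are finite sums of exponentials $N\mapsto\rho^N$ with nonnegative coefficients. Call $\rho>0$ the *base* of such a term. The sum $E_t$ contains the base $\pi(t)$. The bases of $Q_t$ include $1$ and do not depend on $t$.

Suppose the columns $t_1,\dots,t_R$ span all columns, and write column $t$ as their combination with coefficients $\xi_r$. Proposition 1 applies to $W_t-\sum_r\xi_rW_{t_r}$. For large even $N$ it gives

$$
E_t\prod_rQ_{t_r}=Q_t\sum_r\xi_rE_{t_r}\prod_{r'\ne r}Q_{t_{r'}}.
$$

The left side contains the base $\pi(t)$ with a positive coefficient. All bases on the right lie in a finite set that does not depend on $t$. Exponentials with distinct positive bases are linearly independent, so $\pi(t)$ lies in that set for every $t$. This contradicts its strict monotonicity. ∎

## C. Proof of Proposition 1

### C.1 Three lemmas

An integer vector is called *large* if all its coordinates exceed a suitable positive constant.

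**Lemma 1.** *Let countably many $Y_\iota$ lie in a bounded subset of $(\mathbb R\setminus\{0\})^q$. Suppose $\sum_\iota b_\iota Y_\iota^x$ converges absolutely to zero for all large $x\in\mathbb N^q$. Then $\sum_{\iota:Y_\iota=Y}b_\iota=0$ for every $Y$.*

*Proof.* Fix a large $x_0$. The finite measure with masses $b_\iota Y_\iota^{x_0}$ at the points $Y_\iota$ has compact support and annihilates all polynomials. It is therefore zero. ∎

**Lemma 2.** *Let $D\ge1$ be an integer, $\varepsilon>0$ and $w\in\mathbb R$. Let $(w_\iota)$ be a bounded countable family of reals, each equal to $w$ or at distance more than $3\varepsilon$ from it. Let $f_\iota$ be entire functions with*

$$
\sum_\iota\max_{|s|\le\rho}|f_\iota(s)|=O(e^{\varepsilon\rho^D}),\qquad \rho\ge0.
$$

*If $\sum_\iota e^{w_\iota s^D}f_\iota(s)\equiv0$, then $\sum_{\iota:w_\iota=w}f_\iota\equiv0$.*

*Proof.* Write $f_\iota(s)=\sum_{k=0}^{D-1}s^kf_{\iota k}(s^D)$. Averaging over $D$th roots of unity separates the values of $k$ and preserves the growth bound. So we may assume $D=1$.

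The Borel transform $\hat f_\iota(\zeta)=\sum_kf_\iota^{(k)}(0)\zeta^{-k-1}$ is holomorphic for $|\zeta|>\varepsilon$. It equals the integral of $f_\iota(s)e^{-\zeta s}$ along the ray $\zeta s>0$ (Boas, 1954, Chapter 5). Thus

$$
|\hat f_\iota(\zeta)|\le\int_0^\infty\max_{|s|\le\rho}|f_\iota(s)|\,e^{-|\zeta|\rho}\,d\rho .
$$

Any subseries of $\sum_\iota\hat f_\iota(\zeta-w_\iota)$ therefore converges locally uniformly at distance more than $\varepsilon$ from the set of $w_\iota$ involved.

The full series vanishes for large real $\zeta$, where it is the Laplace transform of zero. Its domain is connected, because the $w_\iota$ are real and bounded and any point can be moved vertically away from the real axis. So it vanishes throughout that domain.

The subseries with $w_\iota=w$ is holomorphic on $|\zeta-w|>\varepsilon$ and tends to zero at infinity. The other terms have a holomorphic sum on $|\zeta-w|<2\varepsilon$. Hence the first subseries extends to an entire function, which is zero by Liouville's theorem. Uniqueness of Laplace transforms finishes the proof. ∎

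Say that $\sigma$ is *active* on a set or tuple $I$ of sites if $c_{\sigma i}\ne0$ for all $i\in I$. In that case define

$$
\mathbb T_{\sigma,I}=\Big\{y\in(\mathbb C^*)^I:\ y^z=c_\sigma^z\text{ for all }z\in\mathbb Z^I\text{ with }\textstyle\sum_iz_iJ_i=0\Big\}.
$$

The quotient of $\mathbb Z^I$ by this lattice of relations is torsion free. Hence $\mathbb T_{\sigma,I}$ is a translate of a subtorus, irreducible and of dimension $\operatorname{rk}I:=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{J_i:i\in I\}$. A monomial $y^z$ is constant on it exactly when $\sum_i z_iJ_i=0$. It projects onto $\mathbb T_{\sigma,I'}$ for each $I'\subseteq I$.

For $n\in\mathbb N^S$ and nonnegative integers $m=(m_g)$, define the *rates*

$$
y_{\sigma i}(n,m)=c_{\sigma i}\exp\Big(-J_i\cdot n-\sum_gm_gA_{gi}\Big).
$$

By (H3), every *rate vector* $(y_{\sigma i}(n,m))_{i\in I}$ of an active pair $(\sigma,I)$ lies in $\mathbb T_{\sigma,I}$. The *type* of $I$ is $(\operatorname{rk}I,|I|)$. Types are ordered lexicographically, so a proper superset has strictly larger type.

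**Lemma 3.** *Let $\mathcal I$ be a collection of subsets of $S\setminus\{a\}$ whose largest type is $(r,d)$, with $d\ge1$. There is a symmetric complex polynomial $P$ in $d$ variables such that, for every active pair $(\sigma,I)$ with $I\in\mathcal I$ of type $(r,d)$:*

1. *$P$ does not vanish identically on $\mathbb T_{\sigma,I}$.*
2. *Let $y$ be a rate vector of $(\sigma,I)$ with $P(y)\ne0$. Let $y'$ be a rate vector of any active pair $(\sigma',I')$ with $I'\in\mathcal I$. If $\sum_iy_i=\sum_jy'_j$, then $I'$ has type $(r,d)$ and $y'$ is a permutation of $y$.*

*Proof.* We use the following theorem of Laurent (1984). If $V$ is a closed subvariety and $\Gamma$ a finitely generated subgroup of $(\mathbb C^*)^k$, then $V\cap\Gamma$ is covered by finitely many translates of subtori, each contained in $V$.

For two pairs as in the statement, apply it to

$$
V=\Big\{(y,y')\in\mathbb T_{\sigma,I}\times\mathbb T_{\sigma',I'}:\ \textstyle\sum_iy_i=\sum_jy'_j\Big\}
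$$

and to a finitely generated group containing all pairs of their rate vectors. Let $U$ be one of the resulting translates. Its projections to the two factors are again translates of subtori.

Suppose $U$ projects onto $\mathbb T_{\sigma,I}$. By (H2), the coordinates $y_i$ are nonzero multiples of distinct characters on $U$. Distinct characters are linearly independent, so each $y_i$ is proportional on $U$ to some $y'_j$. The second projection of $U$ therefore has dimension at least $r$. By maximality, $\operatorname{rk}I'=r$ and this projection is onto. By (H2) again, the $y'_j$ are also multiples of distinct characters. Linear independence now shows that $y'$ is a permutation of $y$ throughout $U$.

For every other $U$, the first projection has dimension less than $r$. Let $\mathcal E\subset(\mathbb C^*)^d$ be the union of these finitely many projections, over all pairs. It contains no coordinate permutation of any $\mathbb T_{\sigma,I}$ of type $(r,d)$. Choose a point outside $\mathcal E$ on each of these permuted translates, and a polynomial $P_0$ that vanishes on $\mathcal E$ but at none of the chosen points. Let $P$ be the product of $P_0$ over all permutations of its variables. Assertion 1 follows from irreducibility, and assertion 2 from the preceding paragraph. ∎

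### C.2 Undoing the summation

A *stage of length $q$* consists of a nonempty set $\Lambda$ of $q$-tuples of distinct sites, all beginning with $a$, and a complex polynomial $L(y)=\sum_\nu L_\nu y^\nu$ in $q$ variables, such that:

- **(i)** the matrix $B=(J_{\ell_k\ell_{k'}})_{k,k'\le q}$ is the same for all $\ell\in\Lambda$;
- **(ii)** $L$ does not vanish identically on $\mathbb T_{\sigma,\ell}$ for any $\ell\in\Lambda$ and any $\sigma$ active on $\ell$;
- **(iii)** $\sum_\nu L_\nu\sum_{\ell\in\Lambda}Z_\ell(x+\nu)=0$ for all large $x\in\mathbb N^q$.

The hypothesis of Proposition 1 gives a stage of length one, with $L=1$. We show that a stage of length $q<|S|$ yields a longer stage. Below, $\nu$ ranges over the support of $L$. Terms with $\sigma$ inactive on $\ell$ vanish and are omitted.

**Step 1: introducing a complex variable.** For $\ell\in\Lambda$ and $j\notin\ell$, put $u_{\ell j}=(J_{\ell_kj})_{k\le q}$ and $v_{\ell g}=(A_{g\ell_k})_{k\le q}$. Let $\Gamma_0\subset\mathbb R^q$ be the additive group generated by these vectors, the columns of $B$, and the vectors $(\log|c_{\sigma\ell_k}|)_{k\le q}$. It is free of finite rank.

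Choose a linear form with positive coefficients that separates the distinct $u_{\ell j}$. Approximate its values on a basis of $\Gamma_0$ by rationals and clear denominators. This gives a homomorphism $\varphi:\Gamma_0\to\mathbb Z$ that separates the distinct $u_{\ell j}$ and is positive on every nonzero $u_{\ell j}$ and $v_{\ell g}$.

Let $u^*$ maximize $\varphi$ among the $u_{\ell j}$. Put $D=\varphi(u^*)$ and $S_\ell=\{j\notin\ell:u_{\ell j}=u^*\}$. By (H1), $D\ge1$.

Multiply (iii) by $e^{x^\top Bx/2}$, and expand the denominators with $v_{\ell g}\ne0$ in geometric series. For large $x$ this gives a series as in Lemma 1, with

$$
Y=(c_{\sigma\ell_k})_{k\le q}\,\exp\Big(-B\nu-\sum_{j\notin\ell}n_ju_{\ell j}-\sum_gm_gv_{\ell g}\Big)
$$

coordinatewise. By that lemma, the sum remains zero when each term is multiplied by $s^{\varphi(-\log|Y|)}$, for $0<|s|<1$. Fix a large $x$, resum the geometric series, and multiply by a power of $s$. We obtain

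$$
\sum_{\nu,\ell,\sigma}L_\nu s^{e_{\nu\ell\sigma}}\sum_{n:\ n_\ell=x+\nu}\omega_\sigma c_\sigma^n e^{-n^\top Jn/2}\prod_{j\notin\ell}\frac{s^{\varphi(u_{\ell j})n_j}}{n_j!}\prod_g\frac1{1+t_g}=0,\tag{4}
$$

where $e_{\nu\ell\sigma}\in\mathbb N$ and $t_g=\kappa_{\sigma g}e^{-A_g\cdot n}s^{\varphi(v_{\ell g})}$.

To remove the poles, let $\Pi(s)=\prod(1+\chi s^{\varphi(v_{\ell g})})$. The product runs over all $(\nu,\ell,\sigma,g)$ with $v_{\ell g}\ne0$ and, for each, over the distinct values $\chi$ of $\kappa_{\sigma g}e^{-A_g\cdot n}$ in (4). For every $\xi>0$, the sum $\sum\chi^\xi$ is bounded by finitely many products of convergent geometric series. So $\Pi$ is entire of order zero.

For each term of (4), dividing $\Pi(s)$ by any subproduct of its denominators leaves an entire function of modulus at most $\Pi(|s|)$. After multiplication by $\Pi$, the series (4) thus converges absolutely and locally uniformly on $\mathbb C$. It vanishes on all of $\mathbb C$ by analytic continuation.

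**Step 2: extracting exponentials.** Fix an integer $M\ge1$ and substitute

$$
\frac1{1+t_g}=\sum_{m_g=0}^{M-1}(-t_g)^{m_g}+\frac{(-t_g)^M}{1+t_g},
$$

indexing the last term by $m_g=M$. Given $(n,m)$, call $i\in S_\ell$ *damped* if it has a neighbour $j\notin\ell$ with $n_j\ge M$, or if $A_{gi}>0$ for some $g$ with $m_g=M$. Let $I$ be the set of undamped $i\in S_\ell$ with $n_i\ge M$. This set is *independent*, meaning that it contains no two neighbours. Terms with $\sigma$ inactive on $I$ vanish.

The set $I$ is unchanged when the $n_i$ with $i\in I$ vary over $[M,\infty)$, and the remaining denominators do not involve these coordinates. Summing over them gives the term evaluated at $n_I=0$, multiplied by

$$
\prod_{i\in I}\Big(e^{y_is^D}-\sum_{k<M}\frac{(y_is^D)^k}{k!}\Big),\qquad y_i=y_{\sigma i}(n,m).
$$

Expand this product according to the set $I'\subseteq I$ of factors in which the exponential is chosen. Then $\Pi$ times (4) becomes

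$$
\sum_\iota e^{w_\iota s^D}f_\iota(s)=0,\qquad w_\iota=\sum_{i\in I'}y_i,\tag{5}
$$

with $f_\iota$ entire and the $w_\iota$ real and bounded.

We now bound the $f_\iota$. Let $\tau$ be the smallest positive entry of $J$ and of the $A_g$. Each site $j\notin\ell\cup I$ falls into one of three cases.

- If $j\notin S_\ell$, then $\varphi(u_{\ell j})\le D-1$.
- If $j\in S_\ell$ and $n_j<M$, it contributes a bounded power of $s$.
- If $j\in S_\ell$ and $n_j\ge M$, it is damped. None of its neighbours lies in $I$, since $j$ would damp them. So even after setting $n_I=0$, the term contains a factor at most $e^{-\tau Mn_j/2}$, coming from $e^{-n_jJ_j\cdot n/2}$ or from $t_g^M$.

Summing over $n$ yields

$$
\sum_\iota\max_{|s|\le\rho}|f_\iota(s)|\le C_M(1+\rho)^{C_M}\,\Pi(\rho)\exp\big\{C_0(1+\rho)^{D-1}+C_0e^{-\tau M/2}\rho^D\big\},
$$

where $C_0$ does not depend on $M$. For any $\varepsilon>0$, the growth condition of Lemma 2 therefore holds for all sufficiently large $M$.

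**Step 3: isolating one exponent.** Apply Lemma 3 to the collection of all independent subsets of the sets $S_\ell$, obtaining $(r,d)$ and $P$.

A *representation* of $w\in\mathbb R$ is a tuple $(\nu,\ell,\sigma,I,n,m)$ in which $I\subseteq S_\ell$ is independent, $\sigma$ is active on $\ell\cup I$, $n_\ell=x+\nu$, $n_I=0$, and $w=\sum_{i\in I}y_{\sigma i}(n,m)$. This notion does not depend on $M$, and every $w_\iota$ in (5) has a representation.

Call $w$ *good* if it has a representation with $I$ of type $(r,d)$ and a rate vector $y$ satisfying $P(y)\ne0$. By Lemma 3, all representations of a good $w$ have type $(r,d)$ and the same rate vector up to order.

A good $w$ is isolated among the numbers that have representations. Suppose instead that such numbers, different from $w$, converge to it. Pass to a subsequence on which $\nu,\ell,\sigma,I$ are fixed and every coordinate of $(n,m)$ is constant or tends to infinity. Each rate is then constant or tends to zero. The constant rates sum to $w$, and they are indexed by a proper subset $I'$ of $I$. So $I'$ has type $(r,d)$ and $I$ has larger type, which is impossible.

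Fix a good $w$. The rates in its representations are bounded away from zero. This bounds $n_j$ for every neighbour $j$ of $I$. It also bounds $m_g$ for every $g$ in $G(I):=\{g:A_{gi}>0\text{ for some }i\in I\}$. Choose $\varepsilon$ so that every other represented number is more than $3\varepsilon$ from $w$. Then choose $M$ larger than these bounds and large enough for Step 2.

The terms of (5) with exponent $w$ are now exactly its representations with all $m_g\le M$, each taken once with $I'=I$. In one direction, $I'$ has maximal type, so it cannot be a proper subset of $I$. In the other, the set $I$ of a representation has maximal type, so every site of $S_\ell\setminus I$ is a neighbour of $I$ and has count below $M$. No member of $I$ is damped, by the choice of $M$. Hence Step 2 selects exactly $I$ when its counts are at least $M$.

Apply Lemma 2, put $s=1$, and divide by $\Pi(1)>0$. For $g\notin G(I)$ the rates do not involve $m_g$, and summing over $m_g$ restores the denominator. Thus, for every good $w$,

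$$
\sum L_\nu\,\frac{\omega_\sigma c_\sigma^ne^{-n^\top Jn/2}}{\prod_{j\notin\ell}n_j!}\prod_{g\in G(I)}\big(-\kappa_{\sigma g}e^{-A_g\cdot n}\big)^{m_g}\prod_{g\notin G(I)}\big(1+\kappa_{\sigma g}e^{-A_g\cdot n}\big)^{-1}=0.\tag{6}
$$

The sum is over the representations of $w$ with $m_g=0$ for $g\notin G(I)$.

**Step 4: the longer stage.** Let $x'\in\mathbb N^d$ be large. Multiply (6) by $P(y)\sum_{\tilde y}\tilde y^{x'}$, where $y$ is the rate vector of $w$ and $\tilde y$ runs over its $d!$ orderings. This multiplier depends only on $w$. Now sum over all good $w$. Representations of type $(r,d)$ whose value is not good have $P(y)=0$, so they can be included without changing the sum.

Write $P(y)=\sum_{\nu'}P_{\nu'}y^{\nu'}$. For a given ordering of $I$, let $n^+$ be $n$ with $x'+\nu'$ placed on $I$. Since $I$ is independent,

$$
c_\sigma^ne^{-n^\top Jn/2}\,e^{-\sum_gm_gA_g\cdot n}\,\tilde y^{x'+\nu'}=c_\sigma^{n^+}e^{-(n^+)^\top Jn^+/2}\,e^{-\sum_gm_gA_g\cdot n^+}.
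$$

The sums over $m_g$ are geometric. The whole series converges absolutely once $x'$ exceeds a threshold independent of $x$, and these sums restore the denominators at $n^+$. Therefore

$$
\sum_{\nu,\nu'}L_\nu P_{\nu'}\sum_{\ell'\in\Lambda'}Z_{\ell'}(x+\nu,\ x'+\nu')=0.
$$

Here $\Lambda'$ consists of all tuples formed by following some $\ell\in\Lambda$ with an ordering of an independent set $I\subseteq S_\ell$ of type $(r,d)$.

This is (iii) for the nonempty set $\Lambda'$ and the polynomial $L(y)P(y')$. Condition (i) holds because the new sites are independent and all have $u_{\ell j}=u^*$. For (ii), the irreducible variety $\mathbb T_{\sigma,\ell'}$ projects onto both $\mathbb T_{\sigma,\ell}$ and $\mathbb T_{\sigma,I}$. Neither $L$ nor $P$ vanishes identically on it, so their product does not. We have a stage of length $q+d$.

### C.3 Removing the polynomial

By induction there is a stage of length $|S|$. Its matrix $B$ is $J$ with the sites reordered, and its $Z_\ell$ involve no summation. For large $x$, expanding the denominators gives

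$$
\sum_{\ell\in\Lambda}Z_\ell(x)=e^{-x^\top Bx/2}\sum_Y\mu(Y)Y^x.\tag{7}
$$

Each $Y$ here is a real vector, and by (H3) it lies in some $\mathbb T_{\sigma,\ell}$. Because the $A_g$ are nonnegative and nonzero, only finitely many $Y$ have $\prod_k|Y_k|$ above any positive level. We show that $\mu=0$.

Put $L_h(Y)=\sum_{\nu:B\nu=h}L_\nu Y^\nu$. Since $B$ is symmetric, $\nu^\top B\nu/2$ depends only on $h=B\nu$; call it $\psi(h)$. Condition (iii) becomes

$$
\sum_{Y,h}\mu(Y)\,e^{-\psi(h)}L_h(Y)\,(Ye^{-h})^x=0.\tag{8}
$$

The sets $\mathbb T_{\sigma,\ell}$ are translates of a single torus, so any two are equal or disjoint. Multiplication by $e^{-h}$ preserves each of them, and it preserves each real orthant.

Suppose $\mu$ is nonzero somewhere in one such translate $\mathbb T$ and one orthant. For $Y,Y'\in\mathbb T$, the number $(Y'/Y)^\nu$ depends only on $B\nu$. Hence the finite set $H=\{h:L_h(Y)\ne0\}$ is the same for all $Y\in\mathbb T$. It is nonempty by (ii).

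Order the vectors in an orthant by the product of their absolute coordinates, breaking ties lexicographically in absolute value. This total order is compatible with multiplication by positive vectors. Take the largest $Y$ with $\mu(Y)\ne0$ in the chosen translate and orthant, and the $h\in H$ with the largest $e^{-h}$. Then $Ye^{-h}$ arises from exactly one nonzero term of (8), contradicting Lemma 1.

So (7) vanishes for large $x$. At $x=(N,\dots,N)$ its left side is $|\Lambda|\,W(N,\dots,N)$, which proves Proposition 1. ∎

## D. Proof of Corollary 1

The joint mass function is pointwise continuous in the parameters. By Scheffé's lemma it is continuous in total variation, so each $\Delta(a,b\mid C)$ is continuous. For d-connected triples it is positive by Theorem 2. There are finitely many triples and finitely many compact parameter sets, so these values have a common lower bound $\Delta_0>0$.

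Enumerate the states of each of the at most $2^p$ marginals. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2n\epsilon^2}$ the probability that an empirical distribution function errs anywhere by more than $\epsilon$. Take $\epsilon=h/10$. With probability at least $1-2^{p+1}e^{-nh^2/50}$, every empirical marginal mass is then within $h/5$ of its true value. On this event $|\widehat\Delta-\Delta|\le4h/5$ for all triples. Thus $\widehat\Delta<h$ for d-separated triples, where $\Delta=0$, and $\widehat\Delta>h$ for d-connected triples, where $\Delta\ge2h$. ∎
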